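\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\intercal}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\bf Estimating false selection rates using pseudo-responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lasso solution path is easier to use when each model on it carries an estimate of its false selection rate. Hu, Laber and Stefanski (2018) gave an estimator that allows $p\gg n$ and is asymptotically unbiased uniformly along the path, provided that a screening step recovers the true model. This forces the nonzero coefficients to be at least of order $\sqrt{\log p}$ in units of $\sigma/\sqrt n$. We remove the screening step by refitting the Lasso to shifted copies of the response. Suppose that the nonzero coefficients have size at least $m$ in these units. Under design and sparsity conditions that allow $p\gg n$, our estimator is asymptotically unbiased along the whole path once $m\gg\sqrt{\log p}/\log n$, and the same holds for any selection rule. For Lasso models with $k$ or more variables it also estimates the realized proportion of false selections, with error $k^{-cm/\sqrt{\log p}}$. When the sparsity is a power of $p$, a lower bound matches this up to the constant in the exponent. Thus, below the threshold for model recovery, consistent estimation is possible if and only if $m\log k/\sqrt{\log p}\to\infty$.
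\end{abstract}

\section{Introduction}

An analyst who chooses among the models on a Lasso path (Tibshirani, 1996) would like to know what fraction of each model is noise. The expectation of this fraction is the false selection rate (FSR). Artificial variables were used to control the FSR by Wu, Boos and Stefanski (2007) and by Barber and Cand\`es (2015). Hu, Laber and Stefanski (2018), hereafter HLS, used them to estimate it along the entire path, for fixed designs with $p\gg n$. Their main theorem says that the numbers of important and unimportant variables selected from a pseudo-design have asymptotically the same law as in the original problem, uniformly in the tuning parameter. Uniform asymptotic unbiasedness follows.

That theorem assumes a screening step which recovers the true model. Under this assumption the false selections could simply be counted. It also requires coefficients of order $\sigma\sqrt{\log p/n}$ or larger (Wainwright, 2009), so it excludes the problems in which the status of a selected variable is in doubt.

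The closest later work is that of Luo, Fithian and Lei (2024). They construct an estimator with nonnegative bias for any selection rule, when $p<n$ or when the law of the covariates is known. Weak signals contribute a positive bias, and their variance bound for the Lasso assumes a block-orthogonal design. For designs with independent Gaussian entries and $p$ proportional to $n$, related estimators have been analyzed by Weinstein, Barber and Cand\`es (2017) and by Hidmi and Weinstein (2026). Breheny (2019) estimates a marginal error rate, which is a different target.

We propose a new estimator for fixed correlated designs with $p\gg n$ and unknown noise level, and we determine how much signal the problem requires. Let $m\sigma/\sqrt n$ be a lower bound on the size of the nonzero coefficients. Under the conditions given below we prove the following.
\begin{itemize}
\item[(i)] Uniform asymptotic unbiasedness holds when $m\gg\sqrt{\log p}/\log n$. This lowers the signal threshold of HLS by a factor of $\log n$. The result covers black-box selection rules, a case that HLS left for future work.
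\item[(ii)] For Lasso models of size $k$ or more, the realized proportion of false selections is estimated with error $O(k^{-cm/\sqrt{\log p}})$.
\item[(iii)] No estimator improves on (ii), apart from the constant in the exponent, when the sparsity is a power of $p$. The critical signal strength is therefore $\sqrt{\log p}/\log k$, and it changes along the path.
\end{itemize}

Several ingredients are borrowed. Writing the FSR as a sum over variables follows Luo, Fithian and Lei (2024). Our shift directions are those of the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Approximating the indicator of a zero mean by an estimable function is the basis of null-proportion estimation in the sequence model (Jin, 2008; Cai and Jin, 2010; Carpentier and Verzelen, 2019). Chebyshev polynomials in exponentials were used by Carpentier et al.\ (2021). Our lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2019). The additional difficulty here is that the nulls must be counted inside a set chosen from the same data. We handle it by shifting the input of the selection rule and by bounding the Gaussian surface area of the partition defined by the Lasso.

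Section 2 describes the estimator and states its properties. Section 3 gives the lower bound, Section 4 works out two examples, and Section 5 concludes. Proofs are in Section 6.

\section{Methods}
\subsection{Setup and notation}

Let $\Y=\X\beta_0+\epsilon$, where $\X\in\mathbb R^{n\times p}$ is fixed, $p\ge3$, and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$ unknown. Put
\[
x=n^{-1/2}\X=(x_1,\ldots,x_p),\qquad \theta=\sqrt n\,\beta_0,\qquad L=\sqrt{\log p}.
\]
The set $A_0=\{j:\theta_j\ne0\}$ has at most $s$ elements, where $s\ge1$. We assume $|\theta_j|\ge m\sigma$ for $j\in A_0$, where $0\le m\le L$. Taking $m=0$ imposes no restriction. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

Let $\widehat A(\lambda;y)$ be the support of the minimizer of $(2n)^{-1}\|y-\X\beta\|^2+\lambda\|\beta\|_1$. Let $I(\lambda)$ and $U(\lambda)$ count the elements of $\widehat A(\lambda;\Y)$ inside and outside $A_0$, and put $R=I+U$. The false selection proportion and rate are
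\[
Q(\lambda)=\frac{U(\lambda)}{\max\{R(\lambda),1\}},\qquad p_n(\lambda)=E\,Q(\lambda).
\]
For $k\in\{1,\ldots,p\}$ define
\[
\Lambda_k=\big\{\lambda>0:\ E\,[1/\max\{R(\lambda),1\}]\le 1/k\big\}.
\]
This is the part of the path on which the model size is at least $k$ in harmonic mean. In particular, $\Lambda_1=(0,\infty)$.

Our conditions involve a constant $\kappa\ge1$, a positive integer $M$, and a number $\zeta$ with $s/M+1/p\le\zeta\le1/4$.
\begin{itemize}
\item[(A1)] We have vectors $v_1,\ldots,v_p\in\mathbb R^n$, not depending on $\Y$, such that $\|v_j\|\le\kappa$ and $\|\sum_ju_jv_j\|\le\kappa(\|u\|+M^{-1/2}\|u\|_1)$ for all $u\in\mathbb R^p$.
\item[(A2)] We have statistics $\widehat\sigma>0$ and $Z_j=\theta_j+v_j^\T\epsilon+\Delta_j$. With probability at least $1-\kappa p^{-2}$, we have $|\widehat\sigma/\sigma-1|\le\zeta$ and the root mean square of the $k$ largest $|\Delta_j|$ is at most $\zeta\sigma L$.
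\item[(A3)] The Lasso solution is unique for all $y$ and $\lambda>0$. Also, $\|x_j\|\le\kappa$ for all $j$, and $\|xu\|\ge\|u\|/\kappa$ whenever $u$ has at most $M$ nonzero entries.
\end{itemize}
These conditions involve neither signal strength nor irrepresentability. Section 2.3 verifies them for $p\gg n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\subsection{Estimating the false selection rate}

The starting point is the Cameron--Martin formula in the following form.

\begin{lemma}\label{lem:shift}
Let $Z_j^\circ=\theta_j+v_j^\T\epsilon$. For every bounded measurable $W$ and every $t\in\mathbb R$,
\[
E\left[W(\Y-tv_j)\exp\left\{\frac{tZ_j^\circ-t^2\|v_j\|^2/2}{\sigma^2}\right\}\right]=e^{t\theta_j/\sigma^2}\,E\,W(\Y).
\]
\end{lemma}

Think of $W$ as the share of variable $j$ in the selected model. Refitting at the \emph{pseudo-response} $\Y-tv_j$ and reweighting multiplies the expected share by $e^{t\theta_j/\sigma^2}$. A linear combination of these factors can be made to equal one at $\theta_j=0$ and to be small at other moderate values of $\theta_j$. Large coefficients are removed by a cutoff.

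Fix an integer $d$ with $1\le d\le\log p$. Fix a polynomial $P$ of degree at most $d$ with $P(0)=1$ and $0\le P\le1$ on $[0,1]$, and define $c_{-d},\ldots,c_d$ by
\[
F(a)=P(\cosh a-1)=\sum_{i=-d}^dc_ie^{ia},\qquad a\in\mathbb R .
\]
(Throughout, $i$ is an integer index.) Let $\chi(z)=\min\{1,(2-|z|)_+\}$. The estimator has three steps.

\begin{itemize}
\item[] Step 1 (Pilot estimation): Compute $Z_1,\ldots,Z_p$ and $\widehat\sigma$. Draw $\omega$ uniformly from $(0,1)$, independently of the data. Let $\tau$ be the smallest number of the form $2^{l+\omega}$, $l\in\mathbb Z$, that is at least $\widehat\sigma$. Set $H=4\kappa\tau L$ and $t_i=i\tau^2/(16H)$.

\item[] Step 2 (Pseudo-response generation): For each $j$ and $|i|\le d$, fit the Lasso to $\Y-t_iv_j$ and record $w_j(\Y-t_iv_j)$, where
\[
w_j(y)=\begin{cases}\big(1/|\widehat A(\lambda;y)|-1/M\big)_+,& j\in\widehat A(\lambda;y),\\ 0,&\text{otherwise.}\end{cases}
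\]

\item[] Step 3 (Error rate estimation): Put
\begin{align}
\Psi_{ij}(z,\varsigma)&=\chi\left(\frac{z-t_i\|v_j\|^2}{H}\right)\exp\left\{\frac{t_iz-t_i^2\|v_j\|^2/2}{\varsigma^2}\right\},\nonumber\\
\widehat p(\lambda)&=\min\left\{1,\frac{R(\lambda)}M\right\}+\sum_{j=1}^p\sum_{i=-d}^dc_i\,w_j(\Y-t_iv_j)\,\Psi_{ij}(Z_j,\widehat\sigma).\label{eq:est}
\end{align}
\end{itemize}

The signal strength enters the error only through
\[
\delta=\max_{y_0\le y\le1}P(y),\qquad y_0=\left(\frac{m}{100\kappa L}\right)^2 .
\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). For every $\lambda\in\Lambda_k$ there is a decomposition
\[
\widehat p(\lambda)=Q(\lambda)+B(\lambda)+\xi(\lambda),\qquad 0\le B(\lambda)\le\delta,
\]
with the following properties.
\begin{itemize}
\item[(i)] $|E\,\xi(\lambda)|\le C^d\zeta$. This remains true when $\widehat A(\lambda;\cdot)$ is replaced throughout by any measurable selection rule.
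\item[(ii)] For the Lasso under (A3), $E|\xi(\lambda)|\le C^d(\zeta+k^{-1/4})$.
\end{itemize}
\end{theorem}

Section 2.3 gives two choices of $P$, for which
\begin{equation}\label{eq:delta}
\delta\le5\exp\left(-\frac{dm}{50\kappa L}\right)\quad\text{(Chebyshev)},\qquad
\delta\le\left(\frac{100\kappa L}{dm}\right)^2\quad\text{(Fej\'er)}.
\end{equation}
The Fej\'er polynomial does not depend on $m$. The first corollary gives the uniform unbiasedness of HLS without selection consistency.

\begin{corollary}\label{cor:bias}
Assume (A1) and (A2) with $k=1$. Use the Chebyshev polynomial with $d=\max\{1,\lfloor c\log(1/\zeta)\rfloor\}$. Then, for the Lasso or any other family of selection rules,
\[
\sup_{\lambda>0}\big|E\,\widehat p(\lambda)-p_n(\lambda)\big|\le C\zeta^{cm/L}.
\]
If $\zeta\le n^{-\gamma}$ for a fixed $\gamma>0$, this tends to zero whenever $m\log n/\sqrt{\log p}\to\infty$.
\end{corollary}

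The second corollary compares estimated and true counts on the same data, and hence also in law. Put $\widehat U=R\min(\widehat p_+,1)$ and $\widehat I=R-\widehat U$.

\begin{corollary}\label{cor:risk}
Assume (A1)--(A3), and let $k_*=\min(k,1/\zeta)$. Use the Chebyshev polynomial with $d=\max\{1,\lfloor c\log k_*\rfloor\}$. Then
\[
\sup_{\lambda\in\Lambda_k}E\big|\widehat p(\lambda)-Q(\lambda)\big|\le Ck_*^{-cm/L}.
\]
The same bound holds for $\sup_{\lambda\in\Lambda_k}E|g\{I(\lambda),U(\lambda)\}-g\{\widehat I(\lambda),\widehat U(\lambda)\}|$ whenever $g(a,b)=g_0\{a+b,\,b/\max(a+b,1)\}$ and $g_0$ is $1$-Lipschitz in its second argument.
\end{corollary}

In both corollaries, whenever the stated bound tends to zero, so does the error obtained with the Fej\'er polynomial. Knowledge of $m$ is therefore not needed for these limits. Because $B\ge0$, the estimator can also be used for tuning with no assumption on signal strength.

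\begin{corollary}\label{cor:tune}
Assume (A1)--(A3), and fix $\lambda_{(1)},\ldots,\lambda_{(J)}\in\Lambda_k$ and $\alpha>0$. Select the Lasso model at $\widehat\lambda=\min\{\lambda_{(l)}:\widehat p(\lambda_{(l)})\le\alpha\}$, or the empty model if no value qualifies. The FSR of this procedure is at most $\alpha+JC^d(\zeta+k^{-1/4})$.
\end{corollary}

\subsection{Computation of pseudo-responses}

It remains to specify $P$, the directions $V=(v_1,\ldots,v_p)$, and the pilot estimates. Let $T_q$ be the Chebyshev polynomial of degree $q=\lfloor d/2\rfloor$. The Chebyshev and Fej\'er choices are
\[
P(y)=\left[\frac{T_q\{(1+y_0-2y)/(1-y_0)\}}{T_q\{(1+y_0)/(1-y_0)\}}\right]^2,\qquad
P(\sin^2\phi)=\left[\frac{\sin\{(d+1)\phi\}}{(d+1)\sin\phi}\right]^2 .
\]
The first bound in \eqref{eq:delta} follows from $T_q\{(1+y_0)/(1-y_0)\}\ge e^{2q\sqrt{y_0}}/2$. The second follows from $P(y)\le1/(d^2y)$.

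For the pilot we debias the square-root Lasso (Belloni, Chernozhukov and Wang, 2011; Sun and Zhang, 2012). With $\lambda_0=C_0L/\sqrt n$ and $C_0$ a large enough constant, let $\widetilde\theta$ minimize $\|\Y-xb\|+\lambda_0\|b\|_1$, and put
\[
Z=\widetilde\theta+V^\T(\Y-x\widetilde\theta),\qquad \widehat\sigma=\|\Y-x\widetilde\theta\|/\sqrt n .
\]
If the residual is zero, set $\widehat\sigma=1$. In the next result, $\kappa$, $C_0$, $c$ and $C$ depend only on $\kappa_0$, and the conclusions apply whenever the stated $\zeta$ is at most $1/4$.

\begin{proposition}\label{pro:pilot}
(a) Suppose that the Lasso solution is always unique and that $\|x_j\|\le\kappa_0$ for all $j$. Suppose also that, for some $\eta\ge L/\sqrt n$ with $s\eta\le c$,
\begin{equation}\label{eq:V}
\|V^\T x-I_p\|_{\max}\le\eta,\qquad \|Vu\|^2\le\kappa_0\|u\|^2+\eta\|u\|_1^2\quad\text{for all }u.
\end{equation}
Then (A1)--(A3) hold for every $k$, with $M=\lfloor1/(2\eta)\rfloor$ and $\zeta=C(s\eta+1/p)$.

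(b) Suppose that the rows of $\X$ are independent $N(0,\Gamma)$ vectors, that the eigenvalues of $\Gamma$ lie in $[1/\kappa_0,\kappa_0]$, and that $sL^2\le cn$. Take $V=x\Gamma^{-1}$. With probability at least $1-C/p$ over $\X$, condition \eqref{eq:V} holds with $\eta=CL/\sqrt n$, and (A1)--(A3) hold for every $k$ with $M\asymp n/L^2$ and
\[
\zeta=C\left\{\sqrt{\frac{s(1+s/k)\log p}{n}}+\frac1p\right\}.
\]
\end{proposition}

To use (a), one can search for $V$ and a symmetric matrix $D$ such that $\|V^\T x-I_p\|_{\max}\le\eta$, $\|D\|_{\max}\le\eta$ and $V^\T V\preceq\kappa_0I_p+D$. This is a semidefinite feasibility problem that involves only the design. The proof of (b) shows that, for the Gaussian designs there, it is feasible with high probability at $\eta=CL/\sqrt n$. Solving it does not require knowledge of $\Gamma$. Given $V$ and the pilot, the estimator takes $2dp+1$ Lasso fits at each $\lambda$.

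\section{A lower bound}

In this section $\sigma=1$ is known. Let $\Theta(s,m)$ be the set of $\beta_0$ with at most $s$ nonzero entries, each of size at least $m/\sqrt n$. Recall that $\Lambda_k$ depends on $\beta_0$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c$, $C$ and $\kappa_0$ with the following property. Let $C\le s\le\min(n/2,p)$. There is a design with $\|x_j\|=1$ and unique Lasso solutions, satisfying \eqref{eq:V} with $\eta=\kappa_0L/\sqrt n$, such that for $1\le k\le cs$ and $0<m\le c\sqrt{\log s}$, every possibly randomized estimator $T(\lambda)$ with values in $[0,1]$ obeys
\[
\sup_{\beta_0\in\Theta(s,m)}\ \sup_{\lambda\in\Lambda_k}\big|E\,T(\lambda)-p_n(\lambda)\big|\ge c\,(2k)^{-Cm/\sqrt{\log s}} .
\]
The same lower bound holds for $E|T(\lambda)-Q(\lambda)|$, with no restriction on the range of $T$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
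Fix $\gamma>0$, and suppose that $s$ is large and $p^\gamma\le s\le n^{1/2-\gamma}$. Let $\mathcal R=\inf_T\sup E|T(\lambda)-Q(\lambda)|$. Here the supremum is over the designs in Proposition \ref{pro:pilot}(a), with $\kappa_0$ and $\eta$ as in Theorem \ref{thm:lower}, over $\beta_0\in\Theta(s,m)$, and over $\lambda\in\Lambda_k$. For $2\le k\le cs$ and $0<m\le c\sqrt{\log p}$,
\[
c\,k^{-Cm/\sqrt{\log p}}\le\mathcal R\le C\,k^{-cm/\sqrt{\log p}},
\]
with constants that depend only on $\gamma$. In this range, $\mathcal R\to0$ if and only if $m\log k/\sqrt{\log p}\to\infty$.
\end{corollary}

Theorem \ref{thm:lower} also explains why a new estimator is needed. The HLS estimator takes values in $[0,1]$. By the case $k=1$, its worst-case bias along the path is bounded away from zero when $m\le c\sqrt{\log s}$, whatever screening method is used. Corollary \ref{cor:bias} is possible only because \eqref{eq:est} may leave $[0,1]$. For very small models and weak signals, $\widehat p$ is therefore accurate on average but can be noisy, and in the worst case this cannot be avoided.

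HLS allow every bounded $g$, whereas Corollary \ref{cor:risk} does not. Some restriction is necessary. Take an orthonormal design, and compare $\theta=0$ with a single coefficient $m=L/\sqrt2$ in a uniformly random position. The chi-squared divergence between the two laws of $\Y$ is $(e^{m^2}-1)/p\to0$. For small $\lambda$, however, $I(\lambda)$ is $0$ in the first case and is $1$ with probability near one in the second. So no statistic reproduces the law of $I(\lambda)$ in both cases.

\section{Illustrative examples}
\subsection{Unknown covariance}

Take a Gaussian design with unknown, well-conditioned covariance, and let $p=n^2$ and $s\asymp n^{1/3}$. Proposition \ref{pro:pilot}(a) gives $\zeta=O(n^{-1/6}\sqrt{\log n})$. Consistent screening needs $m$ of order $\sqrt{\log n}$. Corollary \ref{cor:bias} gives asymptotic unbiasedness along the whole path as soon as $m\sqrt{\log n}\to\infty$, which allows $m\to0$. The realized proportion is estimated consistently when $m$ is of larger order than the following values.
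\begin{center}
\begin{tabular}{l|ccc}
Model size $k$ & $\log n$ & $\exp(\sqrt{\log n})$ & $n^{1/4}$\\ \hline
Critical $m$ & $\sqrt{\log n}/\log\log n$ & $1$ & $1/\sqrt{\log n}$
\end{tabular}
\end{center}
By Corollary \ref{cor:minimax}, none of these orders can be lowered over the class of designs considered there.

\subsection{Sparsity beyond $\sqrt n$}

Now let the covariance be known, and let $p=n^2$ and $s\asymp n^{0.9}$. For $k\ge n^{0.85}$, Proposition \ref{pro:pilot}(b) gives $\zeta=O(n^{-0.025}\sqrt{\log n})$. Hence $Q(\lambda)$ is estimated consistently on $\Lambda_k$ when $m\sqrt{\log n}\to\infty$. Sparsity of this order is allowed because (A2) controls only an average of the debiasing errors.

\section{Conclusion}

The false selection rate can be estimated along a Lasso path with $p\gg n$ at signal strengths far below those needed to recover the model. For a model of size $k$, the critical coefficient size is $\sigma\sqrt{\log p/n}\,/\log k$.

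The results have three limitations. First, they use explicit design conditions, whereas HLS place all such requirements inside the screening assumption, so neither set of hypotheses formally contains the other. Second, the lower bound is a worst case over designs, and it matches the upper bound only when $\log s\asymp\log p$. Third, the constants have not been optimized and we report no simulations. Choosing $d$ and the shifts at moderate sample sizes needs further study.

\section*{References}
\small
\begin{description}\itemsep0pt
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\item Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98.
\item Bogachev, V. I., Wang, F.-Y. and Shaposhnikov, A. V. (2016). On inequalities relating the Sobolev and Kantorovich norms. \emph{Dokl. Math.} 93.
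\item Breheny, P. (2019). Marginal false discovery rates for penalized regression models. \emph{Biostatistics} 20.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.
\item Hidmi, L. and Weinstein, A. (2026). Empirical Bayes variable selection with Lasso statistics in the AMP framework. arXiv:2602.08486.
\item Hu, W., Laber, E. and Stefanski, L. (2018). Variable selection using pseudo-variables. arXiv:1804.01201.
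\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.
\item Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.
\item Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58.
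\item Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.
\item Weinstein, A., Barber, R. F. and Cand\`es, E. J. (2017). A power and prediction analysis for knockoffs with Lasso statistics. arXiv:1712.06465.
\item Wu, Y., Boos, D. D. and Stefanski, L. A. (2007). Controlling variable selection by the addition of pseudovariables. \emph{J. Amer. Statist. Assoc.} 102.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
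\end{description}
\normalsize

\section{Proof and Technical Details}

We regard functions of $\Y=x\theta+\epsilon$ as functions of $\epsilon$, and write $\varphi_n$ for the density of $\epsilon$. Call a function \emph{regular} if it is bounded and is Lipschitz on each cell of a finite polyhedral partition of $\mathbb R^n$. For regular $G$, let
\[
\TV(G)=\int\varphi_n\,d|DG|
\]
be its Gaussian total variation. It equals $E\|\nabla G\|$ plus the surface integral of $\varphi_n$ times the absolute jump of $G$ across the cell boundaries.

\subsection{Three lemmas}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Define
\[
(S_{t,j}W)(\epsilon)=W(\epsilon-tv_j)\exp\{(tv_j^\T\epsilon-t^2\|v_j\|^2/2)/\sigma^2\}.
\]
Then $(S_{t,j}W)\varphi_n$ is the translate of $W\varphi_n$ by $tv_j$. So for bounded measurable $h$,
\begin{equation}\label{eq:CM}
E[h\,S_{t,j}W]=E[h(\epsilon+tv_j)W(\epsilon)].
\end{equation}
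Take $h=1$ and multiply by $e^{t\theta_j/\sigma^2}$.
\end{proof}

The product rule and the same translation give
\begin{equation}\label{eq:TVshift}
\TV(S_{t,j}W)\le\TV(W)+|t|\kappa\sigma^{-2}E|W| .
\end{equation}

The next lemma is the only place where the proof of Theorem \ref{thm:main} uses the form of the Lasso.

\begin{lemma}\label{lem:perim}
Under (A3), for every $\theta$ and $\lambda>0$,
\[
\sum_{j=1}^p\TV(w_j)\le2\kappa^2\sqrt{2\log(2p)}/\sigma .
\]
\end{lemma}

\begin{proof}
By uniqueness, the Lasso solution is continuous in $y$. Its active columns are linearly independent, since otherwise the optimality conditions would make the objective locally constant along a null vector of those columns.

Let $\ell=\sqrt n\lambda$. For an active set $A$ with sign vector $z$, put
\[
b(y)=(x_A^\T x_A)^{-1}(x_A^\T y-\ell z),\qquad r(y)=y-x_Ab(y).
\]
By the optimality conditions, the responses that produce $(A,z)$ form the polyhedral cell
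\[
\mathcal C_{A,z}=\{y:\ z_jb_j(y)>0\ \text{for }j\in A,\quad |x_l^\T r(y)|\le\ell\ \text{for }l\notin A\}.
\]
On this cell $(w_1,\ldots,w_p)$ is a constant vector $w^A$. Only cells of full dimension matter below. For $j\in A$, let $\mu_{A,z,j}$ be the surface integral of the density of $\Y$ over $\overline{\mathcal C}_{A,z}\cap\{b_j=0\}$.

Consider a point $y$ on the common boundary of two cells with active sets $A$ and $A'$. By continuity, the active set $A^y$ at $y$ is obtained from $A$ by deleting those $j$ with $b_j(y)=0$. The gradients of the $b_j$ are linearly independent, so at almost every such $y$ at most one index is deleted. The same holds for $A'$. Since $\|w^A-w^{A'}\|_1\le\|w^A-w^{A^y}\|_1+\|w^{A'}-w^{A^y}\|_1$,
\[
\sum_j\TV(w_j)\le\sum_{A,z}\sum_{j\in A}\|w^A-w^{A\setminus\{j\}}\|_1\,\mu_{A,z,j}.
\]
From the definition of $w$, the norm on the right is at most $2/|A|$, and it is zero if $|A|>M$.

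Fix a cell with $1\le|A|\le M$, and let $g=x_Az$. We have $b(y+tg)=b(y)+tz$ and $r(y+tg)=r(y)$. So $g$ is tangent to every facet that comes from a constraint on $r$. On the facet $\{b_j=0\}$, its inner product with the inward unit normal is $1/\|\nabla b_j\|$. This is at least $1/\kappa$, because $\|\nabla b_j\|^2=\{(x_A^\T x_A)^{-1}\}_{jj}\le\kappa^2$. The divergence theorem on the cell, applied to $g$ times the density of $\Y$, gives
\[
\frac1\kappa\sum_{j\in A}\mu_{A,z,j}\le\frac{E[\one\{\Y\in\mathcal C_{A,z}\}\,g^\T\epsilon]}{\sigma^2}\le\frac{|A|}{\sigma^2}E\big[\one\{\Y\in\mathcal C_{A,z}\}\,\|x^\T\epsilon\|_\infty\big].
\]
Multiply by $2\kappa/|A|$, sum over the cells, and use $E\|x^\T\epsilon\|_\infty\le\kappa\sigma\sqrt{2\log(2p)}$.
\end{proof}

The third lemma is a known interpolation inequality (Bogachev, Wang and Shaposhnikov, 2016). We include the semigroup proof, which follows Ledoux (1994).

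\begin{lemma}\label{lem:interp}
Let $G$ be regular, and suppose that $|E[hG]|\le K\sup\|\nabla h\|$ for all bounded smooth $h$ with bounded gradient. Then for $0<a\le1$,
\[
E|G|\le\sigma a\,\TV(G)+K/(\sigma a).
\]
\end{lemma}

\begin{proof}
Let $\epsilon'$ be an independent copy of $\epsilon$. Put $\epsilon_r=\epsilon\cos r+\epsilon'\sin r$ and $(\mathcal P_ah)(\epsilon)=E[h(\epsilon_a)\mid\epsilon]$. The operator $\mathcal P_a$ is self-adjoint.

The vectors $\epsilon_r$ and $d\epsilon_r/dr$ are independent $N(0,\sigma^2I_n)$. Integrating over $0\le r\le a$ therefore gives $E|G-\mathcal P_aG|\le\sigma aE\|\nabla G\|$ for smooth $G$. Mollification extends this to regular $G$, with $\TV(G)$ in place of $E\|\nabla G\|$.

Let $h=\operatorname{sign}G$. Then $\nabla\mathcal P_ah=\sigma^{-2}\cot(a)E[h(\epsilon_a)\epsilon'\mid\epsilon]$, which has norm at most $1/(\sigma a)$. The result follows from $E|G|=E[h(G-\mathcal P_aG)]+E[(\mathcal P_ah)G]$.
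\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\lambda\in\Lambda_k$. For any selection rule, $w=w(\Y)$ is nonnegative and has at most $M$ nonzero entries, and $\|w\|^2\le1/\max(R,1)$. Hence
\begin{equation}\label{eq:w}
\|w\|_1\le1,\qquad E\|w\|^2\le1/k,\qquad M^{-1/2}E\|w\|_1\le E\|w\|\le k^{-1/2}.
\end{equation}
The $c_i$ are the Fourier coefficients of $\phi\mapsto P(\cos\phi-1)$. By the extremal property of Chebyshev polynomials, $|P|\le T_d(5)\le10^d$ on $[-2,0]$. So $\sum_i|c_i|\le C^d$.

\medskip\noindent\emph{Part 1: removing the pilot error.}
First hold $\tau\in[3\sigma/4,5\sigma/2]$ fixed, and define $H$ and $t_i$ from it. Since $d\le L^2$,
\begin{equation}\label{eq:scales}
|t_i|\kappa^2\le H,\qquad |t_i|H\le d\tau^2/16\le d\sigma^2,\qquad \Pr(|v_j^\T\epsilon|>H)\le2p^{-2}.
\end{equation}
Thus $\Psi_{ij}(z,\varsigma)=0$ unless $|z|\le3H$. For such $z$ and for $\varsigma\ge\tau/4$, the exponent in $\Psi_{ij}$ is at most $4d$ in absolute value. It follows that, for $\varsigma\ge\tau/4$, the function $\Psi_{ij}$ is bounded by $C^d$, is $(C^d/H)$-Lipschitz in $z$, and is $(C^d/\tau)$-Lipschitz in $\varsigma$.

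Put $q_{ij}=w_j(\Y-t_iv_j)$ and $q_i=(q_{i1},\ldots,q_{ip})$. Split according to whether $|v_j^\T(\epsilon-t_iv_j)|\le2H$. On this event, translating $\epsilon$ by $t_iv_j$ costs a likelihood ratio of at most $e^{2|t_i|H/\sigma^2}\le e^{2d}$. Off it, $|v_j^\T\epsilon|>H$. Therefore $Eq_{ij}^a\le e^{2d}Ew_j^a+2p^{-2}$ for $a=1,2$. By \eqref{eq:w} and $k\le p$,
\begin{equation}\label{eq:q}
E\|q_i\|_1\le C^d,\qquad E\|q_i\|\le C^dk^{-1/2}.
\end{equation}

Let $\widehat p_\tau$ be \eqref{eq:est} computed with this fixed $\tau$. Let $p^\circ_\tau$ be the same expression with $(Z_j^\circ,\sigma)$ in place of $(Z_j,\widehat\sigma)$. Let $\mathcal E$ be the event in (A2). Apply Cauchy--Schwarz to the $k$ largest $|\Delta_j|$, and bound each of the others by the root mean square of those $k$. On $\mathcal E$ this gives
\[
\sum_jq_{ij}|\Delta_j|\le\zeta\sigma L\,(\sqrt k\|q_i\|+\|q_i\|_1).
\]
Together with \eqref{eq:q} and the bounds on $\Psi_{ij}$, we obtain
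\begin{equation}\label{eq:pert}
E[\one_{\mathcal E}|\widehat p_\tau-p^\circ_\tau|]\le C^d\zeta,\qquad E|p^\circ_\tau|\le C^d.
\end{equation}

Now return to the random $\tau$ of Step 1. Let $\tau_0\in[\sigma,2\sigma)$ be the value obtained by rounding $\sigma$ in place of $\widehat\sigma$. It depends only on $\omega$. The interval $[(1-\zeta)\sigma,(1+\zeta)\sigma]$ has length at most $3\zeta<1$ on the $\log_2$ scale. So, given $\omega$, the rounding map takes at most two values on this interval, both in $[3\sigma/4,5\sigma/2]$. It takes only the value $\tau_0$, except for a set of $\omega$ of probability at most $3\zeta$.

By \eqref{eq:pert}, $E[\one_{\mathcal E}|\widehat p-p^\circ_{\tau_0}|\mid\omega]$ is at most $C^d\zeta$ when there is one value. Summing over the two candidates shows that it is at most $C^d$ when there are two. Finally, $|\widehat p|$ and $|p^\circ_{\tau_0}|$ never exceed $pC^d$, and $\Pr(\mathcal E^c)\le\kappa p^{-2}$. Since $1/p\le\zeta$,
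\begin{equation}\label{eq:ideal}
E|\widehat p-p^\circ_{\tau_0}|\le C^d\zeta .
\end{equation}
From now on we condition on $\omega$ and take $\tau=\tau_0$.

\medskip\noindent\emph{Part 2: the bias.}
Put
\[
W_j=w_j(\Y)\chi(Z_j^\circ/H),\qquad a_j=t_1\theta_j/\sigma^2,\qquad \mathcal J=\{j:|\theta_j|\le4H\}.
\]
Then $q_{ij}\Psi_{ij}(Z_j^\circ,\sigma)=e^{ia_j}S_{t_i,j}W_j$. If $j\notin\mathcal J$, this term vanishes unless $|v_j^\T\epsilon|>H$. So the total contribution $\rho$ of these indices to $p^\circ_{\tau_0}$ satisfies $E|\rho|\le C^d/p$. Define
\[
G_i=\sum_{j\in\mathcal J}e^{ia_j}(S_{t_i,j}W_j-W_j),\qquad B=\sum_{j\in\mathcal J\cap A_0}F(a_j)W_j .
\]
Because $F(0)=1$,
\begin{equation}\label{eq:decomp}
p^\circ_{\tau_0}=\min(1,R/M)+\sum_{j\notin A_0}W_j+B+\sum_ic_iG_i+\rho .
\end{equation}

For $j\in\mathcal J$ we have $|a_j|\le\tau^2/(4\sigma^2)\le1$. For $j\in A_0$ we have $|a_j|\ge m/(64\kappa L)$. So $y_0\le\cosh a_j-1\le1$ on $\mathcal J\cap A_0$, and \eqref{eq:w} gives $0\le B\le\delta$.

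Checking the cases $R\le M$ and $R>M$ shows that
\[
\min(1,R/M)+\sum_{j\notin A_0}w_j-Q=\frac{I}{\max(R,M)}\in[0,s/M].
\]
Also $E\sum_{j\notin A_0}|w_j-W_j|\le2/p$ by \eqref{eq:scales}. Define $\xi=\widehat p-Q-B$. From \eqref{eq:ideal} and \eqref{eq:decomp},
\begin{equation}\label{eq:xi}
E\Big|\xi-\sum_ic_iG_i\Big|\le C^d\zeta ,
\end{equation}
where the expectation includes $\omega$. Each $G_i$ has mean zero given $\omega$, by \eqref{eq:CM}. This proves (i).

\medskip\noindent\emph{Part 3: the fluctuation.}
We apply Lemma \ref{lem:interp} to the regular function $G_i$. By the product rule, $\TV(W_j)\le\TV(w_j)+(\kappa/H)Ew_j$. Since $|t_i|\le Cd\sigma/L$ and $e^{ia_j}\le e^d$ on $\mathcal J$, Lemma \ref{lem:perim} and \eqref{eq:TVshift} give
\[
\TV(G_i)\le C^dL/\sigma .
\]

Let $h$ be bounded and smooth with bounded gradient. Using \eqref{eq:CM} twice,
\[
E[h(S_{t,j}W_j-W_j)]=\int_0^tE[W_j\,v_j^\T\nabla h(\epsilon+rv_j)]\,dr=\int_0^tE[(S_{r,j}W_j)\,v_j^\T\nabla h]\,dr .
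\]
Hence the hypothesis of Lemma \ref{lem:interp} holds with
\[
K=|t_i|\sup_{|r|\le|t_i|}E\Big\|\sum_{j\in\mathcal J}e^{ia_j}(S_{r,j}W_j)\,v_j\Big\| .
\]
Let $j\in\mathcal J$ and $|r|\le|t_i|$. Wherever $S_{r,j}W_j\ne0$ we have $|Z_j^\circ|\le3H$, and so $|v_j^\T\epsilon|\le7H$. The exponential factor in $S_{r,j}W_j$ is then at most $e^{7d}$, which gives $(S_{r,j}W_j)^2\le e^{7d}S_{r,j}(W_j^2)$. By (A1), Jensen's inequality, \eqref{eq:CM} and \eqref{eq:w},
\[
K\le|t_i|\,\kappa e^d\Big\{\big(e^{7d}E\|w\|^2\big)^{1/2}+M^{-1/2}E\|w\|_1\Big\}\le\frac{C^d\sigma}{L\sqrt k}.
\]
Take $a=k^{-1/4}/L$ in Lemma \ref{lem:interp}. The factors of $L$ cancel, and $E|G_i|\le C^dk^{-1/4}$. With \eqref{eq:xi}, this proves (ii). \qed

\begin{proof}[Proof of Corollaries \ref{cor:bias}--\ref{cor:tune}]
For small enough $c$, the stated degrees satisfy $d\le\log p$. They give $C^d\zeta\le C\zeta^{1/2}$ in Corollary \ref{cor:bias} and $C^d(\zeta+k^{-1/4})\le Ck_*^{-1/8}$ in Corollary \ref{cor:risk}. Combine these bounds with Theorem \ref{thm:main}, \eqref{eq:delta} and $m\le L$. The statement about $g$ holds because $\widehat I+\widehat U=R$ and because truncating $\widehat p$ to $[0,1]$ cannot increase its distance from $Q$. For Corollary \ref{cor:tune}, $B\ge0$ gives $Q(\widehat\lambda)\le\alpha+\sum_l|\xi(\lambda_{(l)})|$, and we take expectations.
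\end{proof}

\subsection{Proof of Proposition \ref{pro:pilot}}

We begin with the standard analysis of the pilot. In both cases $sL^2/n$ is at most a small constant. Suppose for the moment that
\begin{equation}\label{eq:RE}
\|xu\|\ge c'\|u\|\quad\text{whenever }\|u\|_1\le4\sqrt s\|u\|,
\end{equation}
where $c'>0$ depends only on $\kappa_0$. With probability at least $1-Cp^{-2}$,
\[
\big|\|\epsilon\|/(\sigma\sqrt n)-1\big|\le CL/\sqrt n,\qquad \|x^\T\epsilon\|_\infty\le\lambda_0\|\epsilon\|/2 .
\]
Work on this event, and put $h=\widetilde\theta-\theta$ and $r=\epsilon-xh$. Convexity of the norm and optimality of $\widetilde\theta$ give
\[
-\lambda_0\|h\|_1/2\le\|r\|-\|\epsilon\|\le\lambda_0(\|h_{A_0}\|_1-\|h_{A_0^c}\|_1).
\]
Hence $\|h\|_1\le4\sqrt s\|h\|$, and
\[
\|xh\|^2=\|r\|^2-\|\epsilon\|^2+2\epsilon^\T xh\le3\lambda_0\|\epsilon\|\|h\|_1+\lambda_0^2\|h\|_1^2 .
\]
As $s\lambda_0^2$ is small, \eqref{eq:RE} lets us absorb the last term into the left side. We obtain
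\begin{equation}\label{eq:pilot}
\|h\|\le C\sigma\sqrt sL,\qquad\|h\|_1\le C\sigma sL,\qquad|\widehat\sigma/\sigma-1|\le C(L/\sqrt n+sL^2/n).
\end{equation}
Moreover, $\Delta=(I_p-V^\T x)h$.

(a) Condition (A1) is immediate from \eqref{eq:V}. If $\eta\|u\|_1^2\le\|u\|^2/2$, then
\[
\|u\|^2/2\le u^\T V^\T xu\le\sqrt{\kappa_0+1}\,\|u\|\,\|xu\| .
\]
This applies to vectors with at most $M$ nonzero entries, which gives (A3). It also applies to the vectors in \eqref{eq:RE} when $32s\eta\le1$. Finally, $\|\Delta\|_\infty\le\eta\|h\|_1$, so \eqref{eq:pilot} gives (A2).

(b) A design with a joint density almost surely has unique Lasso solutions for all $y$ and $\lambda>0$ (Tibshirani, 2013). Let $D$ be any of the matrices
\[
x^\T x-\Gamma,\qquad V^\T x-I_p,\qquad V^\T V-\Gamma^{-1}.
\]
For fixed unit vectors $u$ and $u'$, the quantity $u^\T Du'$ is an average of $n$ independent centered variables with bounded subexponential norm. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(q,p)$. These nets have at most $(9p)^q$ points in total. With probability at least $1-C/p$, we get $|u^\T Du'|\le CL\sqrt{q/n}$ for all $q\le n/L^2$ and all $q$-sparse unit vectors $u,u'$.

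Sorting the entries of an arbitrary $u$ splits it into $q$-sparse blocks whose norms sum to at most $\|u\|+\|u\|_1/\sqrt q$. Thus, for all $u$ and $u'$,
\begin{equation}\label{eq:net}
|u^\T Du'|\le CL\sqrt{q/n}\,(\|u\|+\|u\|_1/\sqrt q)(\|u'\|+\|u'\|_1/\sqrt q).
\end{equation}
The case $q=1$ gives $\|D\|_{\max}\le CL/\sqrt n$, and hence \eqref{eq:V} and the bounds on $\|x_j\|$ and $\|v_j\|$. Next take $q=M=\lfloor c_1n/L^2\rfloor$ with $c_1$ small. We have $s\le M$ if $c$ is small enough, and \eqref{eq:net} gives (A1), (A3) and \eqref{eq:RE}.

Finally take $q=s$, $u'=h$, and $u$ any $k$-sparse unit vector with $k\le s$. By \eqref{eq:net} and \eqref{eq:pilot}, the $k$ largest $|\Delta_j|$ have Euclidean norm at most $C\sigma sL^2/\sqrt n$. Their root mean square is thus at most $C\sigma L\{s^2L^2/(kn)\}^{1/2}$. This root mean square is nonincreasing in $k$, which covers $k>s$. Together with \eqref{eq:pilot}, this gives (A2). \qed

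\subsection{Proof of Theorem \ref{thm:lower}}

Constants in this subsection are absolute. We write $\varphi$ for the standard normal density and $\overline\Phi$ for its upper tail. The following moment-matching construction is of a standard kind.

\begin{lemma}\label{lem:moments}
Let $0<m\le h/2$ and let $d\ge1$ be an integer. There are symmetric, finitely supported probability measures $\nu_0,\nu_1$ on $\{0\}\cup\{a:m\le|a|\le h\}$ with equal moments up to order $2d+1$, such that $\nu_1(\{0\})=0$ and $\pi:=\nu_0(\{0\})\ge e^{-3dm/h}$.
\end{lemma}

\begin{proof}
Let $z_0,\ldots,z_d$ be the extremal points of $T_d$ rescaled to $[m^2,h^2]$, and let $l_0,\ldots,l_d$ be the Lagrange basis at these points. The numbers $l_i(0)$ alternate in sign, as do the values $\pm1$ of the rescaled polynomial. Hence
\[
N_0:=\sum_i|l_i(0)|=T_d\left(\frac{h^2+m^2}{h^2-m^2}\right)\le\left(\frac{h+m}{h-m}\right)^d\le e^{3dm/h}.
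\]
Let $\nu$ be the signed measure with mass $l_i(0)/2$ at each of $\pm\sqrt{z_i}$. It has the same moments up to order $2d+1$ as the point mass $\delta_0$. Its positive part $\nu_+$ has mass $(N_0+1)/2\le N_0$. Take $\nu_0$ and $\nu_1$ to be $\delta_0+\nu_-$ and $\nu_+$, each divided by this mass.
\end{proof}

\noindent\emph{The design.}
Let $N=\lfloor s/3\rfloor$. Take $N$ mutually orthogonal three-dimensional subspaces of $\mathbb R^n$. In the $b$th, place columns with orthonormal coordinates
\[
x_{b1}=(1,0,0),\qquad x_{b2}=(0,1,0),\qquad x_{b3}=(2,2,1)/3,
\]
and take the corresponding directions $v$ to be the dual basis. Draw the other $p-3N$ columns independently from the unit sphere of the orthogonal complement, whose dimension is at least $n/2$, and put $v_j=x_j$ for them. With positive probability these columns are in general position and their pairwise inner products are at most $CL/\sqrt n$ in absolute value. Fix such an outcome. Then \eqref{eq:V} holds. The Lasso separates over the orthogonal pieces, and its solution is unique on each (Tibshirani, 2013).

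Give block $b$ the coefficients $(D,D,\vartheta_b)$ in $\theta$, and set all other coefficients to zero. Put $\sqrt n\lambda=4D/3+u$, with $u$ chosen below. The variables
\[
O_b=x_{b3}^\T\Y-4D/3\sim N(\vartheta_b,1)
\]
are independent and sufficient for $\vartheta$.

Consider the vector with entries $(0,0,(O_b-u)_+)$ in block $b$ and zeros elsewhere. Its residual has inner product $4D/3+\min(O_b,u)$ with $x_{b3}$. As $D\to\infty$, its inner products with $x_{b1}$ and $x_{b2}$ are $D+O_P(1)$, and those with the remaining columns are $O_P(1)$. So this vector satisfies the Lasso optimality conditions with probability tending to one.

\medskip\noindent\emph{Reduction to two priors.}
Put $R^*=\#\{b:O_b>u\}$, $U^*=\#\{b:O_b>u,\ \vartheta_b=0\}$ and $Q^*=U^*/\max(R^*,1)$. Let $K_0\ge57$ be a large constant. We will choose $u$, a number $K$ with $K_0k\le K\le(K_0k)^2$, and two priors indexed by $a=0,1$. Under each prior the $\vartheta_b$ will be i.i.d., with finite support in $\{0\}\cup\{|\vartheta|\ge m\}$. Under prior 1 they will never be zero. Writing $E_a$ for expectation under prior $a$, and $d_{\rm TV}$ for the total variation distance between the two laws of $(O_1,\ldots,O_N)$, we will have
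\begin{equation}\label{eq:priors}
\frac K{14}\le E_aR^*\le K,\qquad E_0U^*\ge\frac{K\pi}{12},\qquad d_{\rm TV}\le4K^{-3/4},\qquad \pi\ge K^{-Cm/\sqrt{\log N}} .
\end{equation}

We first show that \eqref{eq:priors} suffices. Take $D\ge m$ so large that the above description of the Lasso fails with probability at most $1/K$ for each of the finitely many possible $\vartheta$. Let $\mu=E(R^*\mid\vartheta)$. It is a sum of independent variables in $[0,1]$, so Chebyshev's inequality gives $\Pr_a(\mu<K/28)\le56/K$. When $\mu\ge K/28$,
\[
E\left[\frac1{\max(R^*,1)}\,\Big|\,\vartheta\right]\le2\int_0^1E[t^{R^*}\mid\vartheta]\,dt\le2\int_0^1e^{-\mu(1-t)}\,dt\le\frac{56}K .
\]
For these $\vartheta$ we have $\lambda\in\Lambda_k$, because $57/K\le1/k$.

Let $\mathcal B$ be the supremum of the absolute bias in the theorem. Since $T$ takes values in $[0,1]$, we have $|E_aT-E_aQ^*|\le\mathcal B+57/K$. By sufficiency, $|E_0T-E_1T|\le d_{\rm TV}$. Also $E_1Q^*=0$, while independence across blocks and Jensen's inequality give
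\[
E_0Q^*=E_0U^*\cdot E_0\frac1{1+\#\{b\ge2:O_b>u\}}\ge\frac{E_0U^*}{1+E_0R^*}\ge\frac\pi{24}.
\]
Thus $2\mathcal B\ge\pi/24-4K^{-3/4}-114/K$. If $m\le c\sqrt{\log s}$ with $c$ small, then $\pi\ge K^{-1/2}$. For large $K_0$ we conclude that $\mathcal B\ge\pi/100$. This is the claimed bound, since $\log K\le C\log(2k)$. The bound on $E|T-Q|$ follows by truncating $T$ to $[0,1]$ and using $E|T-Q|\ge|E(T-Q)|$.

It remains to construct the priors. In both cases below, Lemma \ref{lem:moments} is applied with $h\asymp\sqrt{\log N}$ and $d\le4\log K$. This gives the last inequality in \eqref{eq:priors}.

\medskip\noindent\emph{Small models: $K_0k\le\sqrt N$.}
Here most coefficients are placed far below the selection threshold, where they mask the unselected observations. Take $K=K_0k$ and $d=\lceil\log K\rceil$, and define $h$ by $N\varphi(17h)=Kh$. For large $N$ we have $h\ge1$ and $h\asymp\sqrt{\log N}$. Put $u=6h$ and
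\[
\rho_a(d\vartheta)=\frac{\varphi(17h)}{\varphi(u-\vartheta)}\,\nu_a(d\vartheta).
\]
The mass of $\rho_a$ is at most $\varphi(17h)/\varphi(7h)\le1/2$. Prior $a$ consists of $\rho_a$ together with an atom at $-11h$ that carries the remaining mass.

For $t\ge1$ we have $1/(2t)\le\overline\Phi(t)/\varphi(t)\le1/t$. Since $5h\le u-\vartheta\le7h$ on the support of $\nu_a$, the measure $\rho_a$ contributes between $K/14$ and $K/5$ to $E_aR^*$. The atom contributes at most $K/17$. The same inequality gives $E_0U^*\ge K\pi/12$.

Let $f_a$ be the density of $O_b$ under prior $a$, and let $g_a=\varphi*\rho_a$. Then
\[
g_a(u+z)=\varphi(17h)\,e^{-z^2/2-6hz}\int e^{\vartheta z}\,\nu_a(d\vartheta).
\]
Because the moments match,
\[
\left|\int e^{\vartheta z}\,(\nu_0-\nu_1)(d\vartheta)\right|\le2\sum_{r\ge2d+2}\frac{(h|z|)^r}{r!}\le4^{-d}e^{2h|z|}.
\]
We bound $f_0+f_1$ from below using $g_0$ above the threshold and the atoms below it:
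\[
(f_0+f_1)(u+z)\ge\varphi(17h)\,e^{-z^2/2}\times\begin{cases}e^{-7hz},&z\ge0,\\ e^{17h|z|},&z<0.\end{cases}
\]
Consequently,
\[
J:=\int\frac{(g_0-g_1)^2}{f_0+f_1}\le\varphi(17h)\,16^{-d}\int e^{-h|z|}\,dz=\frac{2K\,16^{-d}}N .
\]

Now $f_0-f_1=g_0-g_1-\varphi(\cdot+11h)\int(g_0-g_1)$. We have $f_0+f_1\ge\varphi(\cdot+11h)$, and $\{\int(g_0-g_1)\}^2\le2J$ by Cauchy--Schwarz. Therefore
\[
\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\int\frac{(f_0-f_1)^2}{f_0+f_1}\le6J .
\]
Squared Hellinger distance is subadditive over products, so $d_{\rm TV}^2\le6NJ\le12K\,16^{-d}\le12K^{-3/2}$. This proves \eqref{eq:priors}.

\medskip\noindent\emph{Large models: $K_0k>\sqrt N$.}
Take $K=N$, which is at least $K_0k$ because $k\le cs$. Put $u=0$, $h=\sqrt{\log N}$ and $d=\lceil3\log N\rceil$, and let the priors be $\nu_0$ and $\nu_1$. By symmetry, $E_aR^*=K/2$ and $E_0U^*=K\pi/2$. The Hermite expansion $\varphi(z-\vartheta)=\varphi(z)\sum_r\mathrm{He}_r(z)\vartheta^r/r!$ and Cauchy--Schwarz give
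\[
\int|\varphi*\nu_0-\varphi*\nu_1|\le\Big(\sum_{r\ge2d+2}\frac{4h^{2r}}{r!}\Big)^{1/2}\le4^{-d}e^{2h^2}\le N^{-2}.
\]
So $d_{\rm TV}\le1/N$, and \eqref{eq:priors} holds again. \qed

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound is Theorem \ref{thm:lower}, because $\gamma\log p\le\log s\le\log p$ and $2k\le k^2$. For the upper bound, Proposition \ref{pro:pilot}(a) gives $\zeta\le C(n^{-\gamma}\sqrt{\log n}+1/p)$. Since $k\le s\le\min(p,\sqrt n)$, we have $\log k_*\ge c\log k$, and Corollary \ref{cor:risk} applies.
\end{proof}

\end{document}
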